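# Quantized Averaging and Distributed Optimization over Directed Graphs Need Polynomial Time at Constant Diameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many methods for distributed optimization over directed graphs alternate gradient steps with a finite-time quantized averaging routine. The nodes know the diameter and their out-neighbors, and they send short messages over individual links. With bidirectional links, a known topology, or unlimited bandwidth, averaging takes time proportional to the diameter. We prove that no algorithm comes close to this on unknown directed graphs with limited bandwidth. On static digraphs with $n$ nodes and diameter 6, averaging one bit per node to accuracy $\Delta$ with $B$-bit messages requires $\Omega((\min\{n,1/\Delta\}/B)^{1/200})$ rounds. The bound covers nonlinear and randomized algorithms whose nodes know all their neighbors. It persists on balanced digraphs of constant diameter and on bounded-degree digraphs of logarithmic diameter. Thus, at constant diameter, exact averaging in polylogarithmic time is possible if and only if the bandwidth is nearly linear in $n$. No optimization method with short messages has a linear convergence guarantee governed only by the diameter and the condition number.

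**Keywords:** Distributed optimization, quantized averaging, directed graphs, lower bounds, communication complexity.

## 1. Introduction

In distributed optimization, $n$ nodes hold private convex functions and cooperate to solve
$$\min_x\ \sum_{v=1}^n f_v(x). \tag{1}$$
For $f_v(x)=\frac12(x-c_v)^2$ the solution is the average of the $c_v$. Conversely, an averaging routine lets the network imitate centralized gradient descent. On a bidirectional network of diameter $D$, a spanning tree computes an average in $O(D)$ rounds with short messages. This underlies the optimal master–slave rates of Scaman et al. (2017).

On a directed graph, a node can hear the root of a tree without learning which of its own links leads back to it. Most algorithms therefore split a conserved mass among out-neighbors. Kempe et al. (2003) introduced this approach as push-sum, and Nedić and Olshevsky (2015) applied it to (1). Its speed depends on the mixing time, which can be exponential in $n$ (see Nedić et al., 2018).

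Rikos et al. (2023) combine gradient descent with a quantized mass-splitting routine, FAQuA. Nodes send integer pieces to selected out-neighbors and use the known diameter to stop in finite time. Wu et al. (2026) and Han et al. (2026) use quantized averaging inside accelerated and ADMM methods. In all these designs, the diameter sets the length of the stopping test but does not bound the averaging time. We ask whether some better routine, in the same model, could run in time polynomial in $D$, $\log n$ and $\log(1/\Delta)$.

Existing lower bounds do not answer this question. The closest is due to Kuhn and Oshman (2011), who show that approximating $n$ to relative error $\varepsilon$ takes $\Omega(\min\{n,\varepsilon^{-2}\}/B)$ rounds on digraphs of diameter 2. Their nodes broadcast without knowing their out-neighbors, so a value may be counted twice. Knowledge of out-neighbors is the standard remedy for exactly this difficulty. Chen et al. (2012) prove lower bounds for sums that rely on node crashes. Viglietta (2024) and Di Luna and Viglietta (2026) study anonymous dynamic digraphs with known out-degrees, using long messages. To our knowledge, no published lower bound excludes averaging in polylogarithmic time on static digraphs of constant diameter with known neighbors and logarithmic messages.

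**Main Contributions.** We answer the question in the negative, for all algorithms.

- On digraphs of diameter 6, averaging to accuracy $\Delta$ in $T$ rounds forces $BT^{200}=\Omega(\min\{n,1/\Delta\})$ (Theorem 1).
- The same holds on balanced digraphs of diameter at most 16, where doubly stochastic weights are freely available. It also holds on digraphs with degrees at most 3 and logarithmic diameter.
- Exact averaging at diameter 6 takes constant time if and only if $B=\Omega(n)$, the bandwidth needed to flood all the data. Every linear convergence guarantee for (1) with short messages must degrade polynomially with $n$ (Section 5).

The proof has two parts. First, we show that any fast algorithm on our networks implicitly defines a mass-splitting rule, with signed masses taken modulo one. The rule must split each node's mass without knowing where its links lead. Second, we show that no such rule can drain a random layered graph quickly, although every node of that graph has an exit.

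The idea of reducing general protocols to linear ones comes from Li et al. (2014) and Hosseini et al. (2019). Their inputs have a group structure that ours lack. In its place we use the swap norm of Bhangale et al. (2024), which corresponds to the product test of Harrow and Montanaro (2013). Lemmas 4 and 5 are auxiliary inverse theorems of the kind proved by Bhangale et al. Their bounds are too weak for our purpose, so we prove the versions we need. That proof uses the conditioning technique of Austin (2020) and the moments of coherent-state densities studied by Bodmann (2004).

## 2. Notation and Background

**Notation.** We write $[N]=\{1,\dots,N\}$ and $z_+=\max\{z,0\}$. Logarithms are natural. Let $\mathbb T=\mathbb R/\mathbb Z$, and let $|z|_{\mathbb T}$ be the distance from $z$ to the nearest integer. For $m\in\mathbb T^W$, put $\|m\|_1=\sum_v|m_v|_{\mathbb T}$. For $z\in\mathbb T$, $\alpha\in\mathbb T^N$ and $S\subseteq[N]$, put
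$$\omega(z)=\exp(2\pi\sqrt{-1}\,z),\qquad \chi_\alpha(S)=\omega\Big(\sum_{i\in S}\alpha_i\Big).$$
Constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

**Graph Theory.** The network is a simple digraph on the node set $[n]$. A link $u\to v$ carries messages from $u$ to $v$ only, and we say that $u$ *points to* $v$. The diameter is the largest directed distance. A digraph is *balanced* if each node has equal in-degree and out-degree.

**Node Operation.** Time proceeds in synchronous rounds. In each round a node may send a separate message of at most $B\ge1$ bits on each outgoing link, or stay silent. Memory and local computation are unlimited. The nodes share a random string.

**Probabilistic Tools.** Suppose that changing one of $W$ independent arguments changes a function by at most $c$. Then the variance of the function is at most $Wc^2/4$ (Boucheron et al., 2013, Corollary 3.2).

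For a random variable $w$ with density $\mu$ relative to a probability measure $\sigma$, its entropy is $h(w)=-\mathbb E\log\mu(w)$. Mutual information is denoted by $I$. We use the chain rule, the fact that conditioning reduces entropy, and Gibbs' inequality
$$\mathbb E\log f(w)+h(w)\le\log\int f\,d\sigma\qquad(f\ge0). \tag{2}$$

## 3. Problem Formulation

Each node $v$ holds a bit $c_v$ and the cost $f_v(x)=\frac12(x-c_v)^2$. The solution of (1) is $x^*=\frac1n\sum_vc_v$. An algorithm *solves problem P1 in $T$ rounds* on a class of digraphs if, for every digraph in the class and all inputs, each node $v$ holds after $T$ rounds an estimate $x_v^{[T]}$ with
$$\Pr\big[\,|x_v^{[T]}-x^*|\le\Delta\,\big]\ge 2/3. \tag{3}$$
For $\Delta<1/(2n)$ this is exact averaging. The costs are scalar and have condition number one. A lower bound for P1 therefore applies both to quantized average consensus and to smooth strongly convex optimization.

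## 4. A Polynomial Lower Bound for Quantized Averaging

We grant the algorithm the following.

**Assumption 1.** The digraph is static and strongly connected. Nodes and links never fail.

**Assumption 2.** Each node knows its own index and the indices of its in-neighbors and out-neighbors.

**Assumption 3.** Each node knows $n$, $B$, $\Delta$, and the class of digraphs under consideration, including its diameter bound.

Assumption 1 excludes dynamics and faults as sources of difficulty. Assumptions 2 and 3 give the nodes more information than they have in Rikos et al. (2023), which only strengthens a lower bound.

### 4.1 Construction of the Hard Networks

Fix $T$ and $B$, and set
$$a=100T,\quad K=a^2,\quad W=a^{10},\quad M=2TWK,$$
$$N=2M^{14}B,\quad q=M^{-7},\quad p=\frac{q}{1+(M-1)q}\in[q/2,q]. \tag{4}$$
Let $n\ge4NM$.

---

**Construction 1** (random network and inputs).

**Blocks.** There are $N$ blocks. Each has layers $0,\dots,T$, with $W$ nodes per layer. Each node in a layer $t<T$ has $K$ *ports*, and is called their *tail*. Each port has its own *relay* node, to which the tail points. A *type* is a pair $j=(e,b)$ of a port position $e$ within a block and a bit $b$. There are $M$ types.

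**Shared nodes.** There are a *sink*, a *hub*, and three *collectors* $(j,0),(j,1),(j,2)$ for each type $j$. All collectors and all nodes of layer $T$ point to the sink. The sink points to the hub. The hub points to every other node.

**For each block $i$, independently:**

1. *Data.* Choose a uniform bit $b_i$. Add $\lfloor n/(2N)\rfloor$ *feeders*, which hold $b_i$ and point to the first node of layer 0.
2. *Wiring $g_i$.* Independently, each node $u$ of each layer $t<T$ chooses a uniform set of $a$ *moving* ports. A uniform one of these is its *exit* and has no head. The other $a-1$ get independent uniform *heads* in layer $t+1$. The remaining $K-a$ ports have as their head the node of layer $t+1$ with the same position $u$.
3. *Cut $k_i$.* Choose $t$ uniformly in $\{0,\dots,T-1\}$. With probability $1/2$, set $k_i=(t,0)$ and let $U$ consist of layers $0,\dots,t$. Otherwise choose $v$ uniformly in $[W]$, set $k_i=(t,v)$, and let $U$ consist of those layers and node $v$ of layer $t+1$. The *boundary* $\partial k_i$ is the set of ports with tail in $U$ and no head in $U$. The types $(e,b_i)$ with $e\in\partial k_i$ are *live* in block $i$.
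4. *Probe.* Put $\rho_{ij}=p/\Pr[j\text{ is live in block }i\mid g_i]$. Select at most one live type as the *probe*, choosing $j$ with probability $\rho_{ij}$.
5. *Relays.* The relay of port $e$ has one outgoing link. It points to the head of $e$ if both tail and head lie in $U$, and to the sink if the tail lies outside $U$. Otherwise $j=(e,b_i)$ is live. The relay then points to collector $(j,0)$, unless $j$ is the probe, in which case it points to $(j,1)$ or $(j,2)$ with equal probability.

**Padding.** Four of the remaining nodes form a path to the sink, and the others point to the sink. All nodes other than feeders hold 0.

---

The cut $(t,0)$ has every port of layer $t$ on its boundary. Hence each type is live with probability at least $1/(4T)$, and
$$p\le\rho_{ij}\le4Tp,\qquad \sum_{j\text{ live}}\rho_{ij}\le\varrho:=2TMp<1. \tag{5}$$
A block has at most $M$ nodes besides its feeders, so $n$ nodes suffice. Every node is within distance 4 of the sink: a layer node can use its exit relay. The diameter is thus at most 6, and the padding path makes it exactly 6. There are at most $3n$ links.

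The intuition is as follows. Each bit $b_i$ reaches many collectors at once, but the collectors can report very little. To avoid counting the bit repeatedly, each must account for a share of it. A collector sees only what lies upstream of its port, and it does not know the cut. For the shares to add up correctly on every cut, they must be conserved at every node. They must also leave through exits before layer $T$, which the bit cannot reach in time. The probes let us impose this picture on a nonlinear algorithm.

### 4.2 Analysis of Construction 1

Write $g=(g_i)$ and $k=(k_i)$. Let $S_{jr}$ be the set of blocks in which a relay points to collector $(j,r)$. Then $P_j=S_{j1}\cup S_{j2}$ is the set of blocks where $j$ is the probe, and $L_j=S_{j0}\cup P_j$ is the set where $j$ is live.

The *transcript* consists of all messages from the collectors to the sink, and from the sink to the hub, in $T$ rounds. The number of transcripts is at most
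$$2^{(3M+1)T(B+1)}\le\exp(M^2B). \tag{6}$$

**Lemma 1.** *For a deterministic algorithm, the transcript determines the hub's output. For each transcript $\tau$ there are $\{0,1\}$-valued functions such that*
$$\mathbf 1[\text{the transcript is }\tau]=F_*(g,k)\prod_j F_{j0}(S_{j0})F_{j1}(S_{j1})F_{j2}(S_{j2}). \tag{7}$$
*If the port of type $j$ lies in layer $t$, then $F_{jr}$ depends on $g$ only through the wiring of layers $0,\dots,t-1$.*

*Proof.* The hub hears only the sink, which gives the first claim. Consider the modified execution in which the transcript links deliver the messages of $\tau$, whatever was sent. By induction on the round, the real transcript is $\tau$ exactly when the sink and each collector send the messages of $\tau$ in the modified execution. The factors in (7) are the indicators of these events.

In the modified execution the hub's messages are fixed. Collector $(j,r)$, with $j=(e,b)$, is influenced only by the relays of $e$ in the blocks of $S_{jr}$, their ancestors in the wiring, and the feeders of those blocks. These feeders all hold $b$. The neighbor lists of all these nodes are determined by $S_{jr}$ and the wiring before layer $t$.

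Every path from a feeder to the sink that avoids transcript links has length $2T+2$. Boundary relays and collectors have no such path. The initial knowledge of all other nodes is determined by $(g,k)$, so the same is true of the sink's first $T$ messages. ∎

#### Mass splitting cannot drain a block

Give each port $e$ of one layer a weight $\beta_e\in\mathbb T$. Let $m_u$ be the total weight of the ports with tail $u$, and let $m'_v$ be the total weight of those with head $v$. Put $\varphi(m)=\min\{\|m\|_1,1/2\}$.

**Lemma 2.** *For fixed weights and a random wiring of the layer,*
$$\mathbb E\,\big(\varphi(m)-\varphi(m')\big)_+\le 5/a .$$

*Proof.* Let $\mathcal H$ consist of $a^8$ nodes with the largest values of $\max_e|\beta_e|_{\mathbb T}$, where the maximum is over the node's ports. Call their $a^9$ moving ports *heavy*. Let $\Lambda=\sum_{e\text{ heavy}}|\beta_e|_{\mathbb T}$. Let $y$ be the vector $m'$ computed without the heavy ports, and put $R=\|y\|_1+\Lambda$. Since
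$$(\varphi(m)-\varphi(m'))_+\le(\min\{R,\tfrac12\}-\|m'\|_1)_++(\varphi(m)-R)_+,$$
it suffices to bound the expectations of these two terms by $1/a$ and $4/a$.

*First term.* Condition on the wiring outside $\mathcal H$ and on the set of heavy ports. This fixes $y$ and $R$, and we may assume $R>0$. Call $v$ *hit* if it is the head of a heavy port. Call a heavy port *bad* if it is an exit or shares its head with another heavy port. The triangle inequality gives $\|m'\|_1\ge R-X$, where
$$X=2\sum_{v\text{ hit}}|y_v|_{\mathbb T}+\sum_{e\text{ bad}}|\beta_e|_{\mathbb T}.$$
A node is hit with probability at most $a^9/W=1/a$. A heavy port is bad with probability at most $2/a$. Thus $\mathbb EX\le2R/a$. Checking $R\le1/2$ and $R>1/2$ separately shows that the first term is at most $X/(2R)$. Its expectation is therefore at most $1/a$.

*Second term.* Suppose first that every node of $\mathcal H$ has a port with $|\beta_e|_{\mathbb T}>a^{-7}$, and fix one such port per node. The number of these ports that move is binomial with parameters $a^8$ and $1/a$. By Chebyshev's inequality, $R\ge\Lambda\ge1/2$ except with probability $4a^{-7}$. This suffices.

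Otherwise every port outside $\mathcal H$ has $|\beta_e|_{\mathbb T}\le a^{-7}$. Represent these weights, and all $m_v$, by reals in $[-1/2,1/2]$. For $v\notin\mathcal H$, the number $m_v$ is then the real sum of the weights of its ports. Consider the moving ports with tails outside $\mathcal H$. Let $Y_v$ be the real sum of their weights with head $v$, minus the real sum of their weights with tail $v$. Adding each heavy weight to $y$ at the position of its tail gives $m+Y$. Hence $R\ge\|m+Y\|_1$.

Each port moves with probability $1/a$, and all ports of a node have the same law. Therefore $\sum_v|\mathbb EY_v|\le2\|m\|_1/a$. The number of moving ports with head $v$ has mean and variance at most $a$, so
$$\mathbb E|Y_v|\le2a^{-6},\qquad \mathbb EY_v^2\le5a^{-12}.$$
For real $z$ we have $|z|_{\mathbb T}\ge z-2(z-\frac12)_+$ and $(|z|-\frac14)_+\le z^2$. With the triangle inequality, this gives
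$$|m_v+Y_v|_{\mathbb T}\ge\begin{cases}|m_v|+\operatorname{sgn}(m_v)Y_v-2Y_v^2,&|m_v|\le1/4,\\ |m_v|(1-4|Y_v|),&|m_v|>1/4.\end{cases}$$
Summing over $v$,
$$\mathbb E\|m+Y\|_1\ge(1-2a^{-1}-8a^{-6})\|m\|_1-10a^{-2}\ge\varphi(m)-2/a .$$
Rewiring one node changes $\|m+Y\|_1$ by at most $4a^{-6}$. Its variance is thus at most $4Wa^{-12}=4a^{-2}$. The second term has expectation at most $2/a+2/a$. ∎

Now let $\beta_{ie}\in\mathbb T$ be random weights on the ports of all blocks. Call them *causal* if, for every $t$, the wiring of layer $t$ in all blocks is independent of the earlier wiring and the weights in layers $0,\dots,t$, taken jointly. For a cut $k_i$ of block $i$, define its *defect*
$$d_i(k_i)=\Big|\frac12+\sum_{e\in\partial k_i}\beta_{ie}\Big|_{\mathbb T}. \tag{8}$$
Below, $\mathbb E_k$ averages over cuts as in Step 3, with wiring and weights fixed.

**Lemma 3.** *For causal weights, with probability at least $1-\exp(-N/7)$,*
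$$\sum_{i=1}^N\mathbb E_k\,d_i(k_i)^2\ge\frac{N}{(16TW)^2}. \tag{9}$$

*Proof.* Fix a block $i$. Let $m^t$ be the vector of outgoing weight at layer $t$, with $m^T=0$. Let $m'^{\,t+1}$ be the vector of incoming weight at layer $t+1$. Put $\ell_{it}=(\varphi(m^t)-\varphi(m'^{\,t+1}))_+$.

The boundary $\partial(t,v)$ arises from $\partial(t,0)$ by replacing the ports into $v$ with the ports out of $v$. Hence
$$|m_v^{t+1}-m_v'^{\,t+1}|_{\mathbb T}\le d_i(t,v)+d_i(t,0).$$
Also $\varphi(m^0)\ge\frac12-d_i(0,0)$ and $\varphi(m^T)=0$. Telescoping gives
$$\frac12\le d_i(0,0)+\sum_{t,v}\big(d_i(t,v)+d_i(t,0)\big)+\sum_t\ell_{it}\le4TW\,\mathbb E_kd_i+\sum_t\ell_{it}. \tag{10}$$

Condition on the wiring before layer $t$ and the weights up to layer $t$. The variables $\ell_{it}\in[0,1/2]$ are then independent over $i$. By Lemma 2 their means are at most $1/(20T)$. Using $\exp(z)\le1+2z$ on $[0,1/2]$, layer by layer, we get $\mathbb E\exp(\sum_{i,t}\ell_{it})\le\exp(N/10)$. So $\sum_{i,t}\ell_{it}\le N/4$ except with probability $\exp(-N/7)$. In that case (10) gives $\sum_i\mathbb E_kd_i\ge N/(16TW)$, and Cauchy–Schwarz gives (9). ∎

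#### Probes force linear behavior

For $\psi\in(\mathbb C^2)^{\otimes N}$, define
$$\operatorname{Sw}(\psi)=\langle\psi\otimes\psi,\ \Pi^{\otimes N}(\psi\otimes\psi)\rangle .$$
Here $\Pi$ is the projector onto the symmetric subspace of $\mathbb C^2\otimes\mathbb C^2$, and its $i$th copy acts on the two $i$th factors. Orthonormal bases $(v_i^0,v_i^1)$ of $\mathbb C^2$ define a *product basis* $(v^E)_{E\subseteq[N]}$, where $v^E$ uses $v_i^1$ for $i\in E$ and $v_i^0$ otherwise.

**Lemma 4.** *If $N$ is even and $\|\psi\|\le1$, there is a product basis with*
$$\sum_E\exp(-|E|/13)\,|\langle v^E,\psi\rangle|^2\ge\operatorname{Sw}(\psi)^8 .$$

*Proof.* By scaling we may assume $\|\psi\|=1$. Let $\sigma$ be the uniform probability measure on the unit sphere of $\mathbb C^2$. For a unit vector $u$ and $w\sim\sigma$, the variable $|\langle w,u\rangle|^2$ is uniform on $[0,1]$. Also $\int ww^*d\sigma=\mathrm{Id}/2$ and $\int(ww^*)^{\otimes2}d\sigma=\Pi/3$. Put
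$$Q(w)=|\langle w_1\otimes\dots\otimes w_N,\psi\rangle|^2,\qquad \Phi(\gamma)=N\log(\gamma+1)+\log\int Q^\gamma\,d\sigma^N .$$
Then $\Phi(1)=0$ and $\Phi(2)=\log\operatorname{Sw}(\psi)=:-\eta$.

*Choice of $\gamma$.* Let $w$ have density proportional to $Q^\gamma$. This density is bounded, so the entropies below are finite. Given the other coordinates $w_{-i}$, the coordinate $w_i$ has density $(\gamma+1)|\langle w_i,u\rangle|^{2\gamma}$ for some unit vector $u$. Its entropy is $\frac{\gamma}{\gamma+1}-\log(\gamma+1)$, whatever $u$ is. Since
$$h(w)=\log\int Q^\gamma d\sigma^N-\gamma\,\mathbb E\log Q, \tag{11}$$
we obtain
$$\Theta(\gamma):=h(w)-\sum_ih(w_i\mid w_{-i})=\Phi-\gamma\Phi'=-\gamma^2(\Phi/\gamma)' .$$
The chain rule gives $\Theta\ge0$, and $\int_1^2\Theta\gamma^{-2}d\gamma=\eta/2$. We can therefore fix $\gamma\in[3/2,2]$ with
$$\Theta\le3\eta,\qquad \Phi(\gamma)/\gamma\ge-\eta/2. \tag{12}$$

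*Conditioning.* Let $h_l$ be the average of $h(w_i\mid w_J)$ over $|J|=l$ and $i\notin J$. This sequence is nonincreasing, $h(w)=\sum_{l<N}h_l$, and $\Theta=\sum_{l<N}(h_l-h_{N-1})$. Hence
$$Nh_{N/2}\le Nh_{N-1}+2\Theta=h(w)+\Theta .$$
So some partition into halves $J,J'$ satisfies
$$\sum_{i\in J'}h(w_i\mid w_J)+\sum_{i\in J}h(w_i\mid w_{J'})\le h(w)+\Theta .$$
The chain rule also gives $I(w_J;w_{J'})=h(w)-h(w_J\mid w_{J'})-h(w_{J'}\mid w_J)\le\Theta$.

Given $w$, independently draw $\tilde w_J$ from the law of $w_J$ given $w_{J'}$, and $\tilde w_{J'}$ from the law of $w_{J'}$ given $w_J$. Both $(\tilde w_J,w_{J'})$ and $(w_J,\tilde w_{J'})$ are distributed as $w$. Thus $Z=(\tilde w_J,\tilde w_{J'})$ satisfies
$$I(Z;w)\le2\Theta,\qquad \sum_ih(w_i\mid Z)\le h(w)+\Theta. \tag{13}$$

*The basis.* Let $\mu_{i,Z}$ be the density of $w_i$ given $Z$, and put
$$A_{i,Z}=(\gamma+1)^{1/\gamma}\int w_iw_i^*\,\mu_{i,Z}(w_i)^{1-1/\gamma}\,d\sigma(w_i).$$
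Apply (2), conditionally on $Z$, to $f=Q\prod_i\mu_{i,Z}^{1-1/\gamma}$. With (11)–(13), this gives
$$\mathbb E\log\Big\langle\psi,\Big(\bigotimes_iA_{i,Z}\Big)\psi\Big\rangle\ge\frac{\Phi(\gamma)}\gamma-I(Z;w)-\Big(1-\frac1\gamma\Big)\Big(\sum_ih(w_i\mid Z)-h(w)\Big)\ge-8\eta .$$
Fix a value of $Z$ for which the logarithm is at least $-8\eta$. By Hölder's inequality, $0\preceq A_{i,Z}\preceq\mathrm{Id}$ and $\operatorname{tr}A_{i,Z}\le(\gamma+1)^{1/\gamma}\le(5/2)^{2/3}$. The smaller eigenvalue is therefore at most $0.922<\exp(-1/13)$. Take $v_i^0$ and $v_i^1$ to be eigenvectors for the larger and smaller eigenvalue. ∎

**Lemma 5.** *Let $N$ be even, $q\le1/3$ and $s\ge\max\{1,q^2N\}$. Let $P\subseteq[N]$ contain each element independently with probability $q$. For functions $F,F'$ bounded by 1 in modulus, put*
$$G(P)=2^{-|P|}\sum_{S\subseteq P}F(S)F'(P\setminus S).$$
*Then there is a finite sum $\tilde G=\sum_\alpha\nu(\alpha)\chi_\alpha$ with*
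$$\mathbb E|G(P)-\tilde G(P)|\le\exp(-s),\qquad \sum_\alpha|\nu(\alpha)|\le\exp\big(O(s\log^2(1/q))\big).$$

*Proof.* Put $\lambda=\log(1/q)$. We first show that, for an absolute constant $C_1$,
$$|H|\le1,\quad |\mathbb EHG|\ge\exp(-s)\quad\Longrightarrow\quad\max_\alpha|\mathbb EH\chi_\alpha|\ge\exp(-C_1s\lambda^2). \tag{14}$$
Regard $\psi(P)=H(P)\sqrt{\Pr[P]}$ as a vector of norm at most 1 in $(\mathbb C^2)^{\otimes N}$.

*Step 1: $\operatorname{Sw}(\psi)$ is large.* Define a matrix $X$ by $X(S,S')=2^{-|S\cup S'|/2}\psi(S\cup S')$ for disjoint $S,S'$, with all other entries zero. Put
$$f(S)=F(S)(1-q)^{N/4}\Big(\frac{q}{2-2q}\Big)^{|S|/2},$$
and define $f'$ from $F'$ in the same way. Then $\mathbb EHG=f^{\top}Xf'$, and
$$\|f\|^2,\ \|f'\|^2\le\Big(1+\frac{q^2}{4-4q}\Big)^{N/2}\le\exp(s/4).$$
Hence $\operatorname{tr}\big((XX^*)^2\big)\ge\|X\|_{\rm op}^4\ge\exp(-5s)$.

Let $e_0,e_1$ be the standard basis of $\mathbb C^2$. As a vector, $X=V^{\otimes N}\psi$, where $Ve_0=e_0\otimes e_0$ and $Ve_1=(e_0\otimes e_1+e_1\otimes e_0)/\sqrt2$. Therefore
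$$\operatorname{tr}\big((XX^*)^2\big)=\langle\psi\otimes\psi,\ R^{\otimes N}(\psi\otimes\psi)\rangle,\qquad R=(V\otimes V)^*\Sigma(V\otimes V),$$
where $\Sigma$ exchanges the row factors of the two copies. Directly, $R$ fixes $e_0\otimes e_0$, maps both $e_0\otimes e_1$ and $e_1\otimes e_0$ to their average, and halves $e_1\otimes e_1$. So $0\preceq R\preceq\Pi$, and $\operatorname{Sw}(\psi)\ge\exp(-5s)$.

*Step 2: $\psi$ correlates with a product vector.* The number of subsets of $[N]$ of size at most $d$ is at most
$$q^{-2d}(1+q^2)^N\le\exp(2d\lambda+s). \tag{15}$$
The sum in Lemma 4 is at least $\exp(-40s)$. Its terms with $|E|>13\cdot41s$ contribute at most $\exp(-41s)$. By (15), some unit vector $v=\bigotimes_iv_i$ satisfies $|\langle v,\psi\rangle|\ge\exp(-s')$, where $s\le s'=O(s\lambda)$.

*Step 3: the product can be made unimodular.* Let $u_i^0$ have entries of moduli $\sqrt{1-q}$ and $\sqrt q$, with the same phases as $v_i$. Complete these vectors to a product basis $(u^E)$. Since $|H|\le1$, we have $|\langle v,\psi\rangle|\le\prod_i\langle u_i^0,v_i\rangle$. So the numbers $\theta_i=1-\langle u_i^0,v_i\rangle^2$ have sum at most $2s'$. For a suitable $d=O(s')$,
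$$\sum_{|E|>d}|\langle u^E,v\rangle|^2\le2^{-d}\prod_i(1+\theta_i)\le\tfrac14\exp(-2s').$$
Expanding $\langle v,\psi\rangle$ in this basis and using (15), we find $E$ with $|E|\le d$ and $|\langle u^E,\psi\rangle|\ge\exp(-O(s\lambda^2))$.

This inner product has the form $\mathbb E\,H(P)\prod_i\zeta_i(\mathbf 1[i\in P])$. Here $|\zeta_i|=1$ for $i\notin E$, and $|\zeta_i|\le q^{-1/2}$ for $i\in E$. Every function on $\{0,1\}$ bounded by 1 is a convex combination of unimodular functions. At the cost of a factor $q^{d/2}$, we may thus take all $\zeta_i$ unimodular. Their product is then a unimodular multiple of some $\chi_\alpha$. This proves (14).

*Step 4: duality.* The sums $\sum\nu(\alpha)\chi_\alpha$ with $\sum|\nu(\alpha)|\le\exp(C_1s\lambda^2)$ form a compact convex set. Suppose its $L^1$ distance from $G$ exceeds $\exp(-s)$. By separation, some $H$ with $|H|\le1$ satisfies
$$\operatorname{Re}\mathbb EHG\ge\exp(-s)+\exp(C_1s\lambda^2)\max_\alpha|\mathbb EH\chi_\alpha| .$$
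By (14) the right side exceeds 1, which is impossible. ∎

#### Defects destroy correlation

The next lemma handles the collectors $(j,0)$. From their point of view, probes are random deletions.

**Lemma 6.** *Fix $g$ and $k$, and average only over the bits and probes. For functions $F_j$ bounded by 1 in modulus and maps $\xi_i:\{0,1\}\to\mathbb T$,*
$$\Big|\mathbb E\prod_i\omega(\xi_i(b_i))\prod_jF_j(S_{j0})\Big|\le\prod_i\Big(1-\frac pM\,d_i^2+2\varrho^2\Big), \tag{16}$$
*where $d_i=|\xi_i(1)-\xi_i(0)|_{\mathbb T}$.*

*Proof.* First suppose that each live type $j$ of block $i$ is deleted *independently* with probability $\rho_{ij}$. For a function $\Gamma$ on subsets of $[N]$, put $\nabla_i\Gamma(A)=\Gamma(A)-\Gamma(A\setminus\{i\})$ and $\nabla_S=\prod_{i\in S}\nabla_i$. Call $\Gamma$ *$\kappa$-smooth* if
$$\sum_{S\subseteq A}\kappa^{|S|}|\nabla_S\Gamma(A)|^2\le1\quad\text{for every }A .$$

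Let $\bar F_j(A)=\mathbb EF_j(A')$, where $A'$ omits each $i\in A$ independently with probability $\rho_{ij}$. In the orthonormal product basis for the law of $A'$, the coefficient of $F_j$ at $S$ is
$$\nabla_S\bar F_j(A)\prod_{i\in S}\sqrt{\frac{\rho_{ij}}{1-\rho_{ij}}}.$$
By Parseval's identity and (5), $\bar F_j$ is $p$-smooth. So is $A\mapsto\bar F_j(A\cap L)$, for any fixed $L$.

Suppose $\Gamma_1$ is $\kappa_1$-smooth and $\Gamma_2$ is $\kappa_2$-smooth. Then $\Gamma_1\Gamma_2$ is $\kappa$-smooth, where $1/\kappa=1/\kappa_1+1/\kappa_2$. Indeed,
$$\nabla_S(\Gamma_1\Gamma_2)(A)=\sum_{S_1\sqcup S_2=S}\nabla_{S_1}\Gamma_1(A\setminus S_2)\,\nabla_{S_2}\Gamma_2(A).$$
Apply Cauchy–Schwarz with the weights $(\kappa/\kappa_1)^{|S_1|}(\kappa/\kappa_2)^{|S_2|}$, which sum to 1. The claim follows by summing first over $S_1\subseteq A\setminus S_2$ and then over $S_2$.

Hence, for each bit vector $b$, the function $\Gamma_b(A)=\prod_j\bar F_j(A\cap L_j)$ is $\kappa$-smooth with $\kappa=p/M$. Its value at $A$ depends only on the bits indexed by $A$. Let $f(b)=\Gamma_b([N])$, with Fourier–Walsh coefficients $\hat f(E)$. For $E\supseteq S$, the coefficient of $b\mapsto\nabla_S\Gamma_b([N])$ at $E$ equals $\hat f(E)$, because each other term of this difference ignores a bit in $S$. Therefore
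$$\sum_E(1+\kappa)^{|E|}|\hat f(E)|^2\le\mathbb E_b\sum_S\kappa^{|S|}|\nabla_S\Gamma_b([N])|^2\le1 .$$
The two Fourier–Walsh coefficients of $\omega(\xi_i(\cdot))$ have moduli $\cos\pi d_i$ and $\sin\pi d_i\ge2d_i$. Cauchy–Schwarz now gives
$$\Big|\mathbb E\,f(b)\prod_i\omega(\xi_i(b_i))\Big|\le\prod_i\Big(1-\frac{\kappa\sin^2\pi d_i}{1+\kappa}\Big)^{1/2}\le\prod_i(1-\kappa d_i^2). \tag{17}$$

In Construction 1, at most one type per block is deleted. Given $b_i$, the law of the deleted set is the independent law plus a signed correction. The correction is positive only on singletons, and its positive part has mass at most $\varrho^2$. Its total absolute mass is thus at most $2\varrho^2$.

Expand the product over blocks according to the set $J$ of blocks that use the correction. Fix the bits and deletions in $J$, and apply (17) to the other blocks. That term is at most $(2\varrho^2)^{|J|}\prod_{i\notin J}(1-\kappa d_i^2)$. Summing over $J$ gives (16). ∎

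We can now prove the main result.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let Assumptions 1–3 hold, let $T,B\ge1$ be integers, and suppose that*
$$\min\{n,1/\Delta\}\ge C\,B\,T^{200}. \tag{18}$$
*Then, for each of the following classes of $n$-node digraphs, no algorithm solves P1 in $T$ rounds on that class:*

*(a) digraphs of diameter 6 with at most $3n$ links;*

*(b) balanced digraphs of diameter at most 16;*

*(c) digraphs with in-degrees and out-degrees at most 3 and diameter at most $20\log_2n$.*

*Proof.* By adding idle rounds and increasing $C$, we may assume that $T$ exceeds a large absolute constant.

**Part (a).** We prove that P1 cannot be solved on the networks of Construction 1 under the weaker hypothesis
$$\min\{n,1/\Delta\}\ge4NM=8M^{15}B=O(BT^{195}). \tag{19}$$
Suppose an algorithm solves it. Consecutive values of $\sum_ib_i$ give averages that differ by at least $1/(4N)>2\Delta$. So the hub learns the parity of $\sum_ib_i$ with probability at least $2/3$. Fix the random string so that this still holds over Construction 1. By (6) and Lemma 1, some transcript $\tau$ satisfies
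$$|\Xi|\ge\tfrac13\exp(-M^2B),\qquad \Xi:=\mathbb E\big[(-1)^{\sum_ib_i}\,\mathbf 1[\text{the transcript is }\tau]\big]. \tag{20}$$

*Linearizing the probes.* Insert (7) and average over the choices between collectors $(j,1)$ and $(j,2)$. This gives
$$\Xi=\mathbb E\Big[(-1)^{\sum_ib_i}F_*(g,k)\prod_jF_{j0}(S_{j0})\,G_j(P_j)\Big],$$
where $G_j$ is formed from $F_{j1}$ and $F_{j2}$ as in Lemma 5. Note that $q^2N=2B$. For each $g$, apply Lemma 5 with $s=4M^2B$ to obtain $\tilde G_j=\sum_\alpha\nu_j(\alpha)\chi_\alpha$. Choose $\nu_j$ as a function of $G_j$ alone. By Lemma 1, it then depends only on the wiring before the layer of $j$. Let $\tilde\Xi$ be $\Xi$ with each $G_j$ replaced by $\tilde G_j$.

Given $g$, each block lies in at most one $P_j$, and it lies in each particular $P_j$ with probability exactly $p$. By (4), this is the law of $M$ independent $q$-random sets conditioned to be disjoint. Disjointness has probability at least $(1-M^2q^2/2)^N\ge\exp(-2M^2B)$. Comparing with independent sets, we get
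$$|\Xi-\tilde\Xi|\le\exp(2M^2B)\big((1+\exp(-s))^M-1\big)\le\tfrac16\exp(-M^2B). \tag{21}$$

*Bounding one term.* Fix $g$, and expand $\tilde\Xi$ by choosing one frequency $\alpha_j\in\mathbb T^N$ for each type. We have $\chi_{\alpha_j}(P_j)=\chi_{\alpha_j}(L_j)\overline{\chi_{\alpha_j}(S_{j0})}$. For fixed $k$, apply Lemma 6 with
$$F_j=F_{j0}\,\overline{\chi_{\alpha_j}},\qquad \xi_i(b)=\frac b2+\sum_{e\in\partial k_i}\alpha_{(e,b),i}.$$
The numbers $d_i$ in that lemma are the defects (8) of the weights
$$\beta_{ie}=\alpha_{(e,1),i}-\alpha_{(e,0),i}.$$
The cuts are independent across blocks and $|F_*|\le1$. So the term, without its coefficient $\prod_j\nu_j(\alpha_j)$, has modulus at most
$$\min\Big\{1,\ \exp\Big(2\varrho^2N-\frac pM\sum_i\mathbb E_k\,d_i(k_i)^2\Big)\Big\}. \tag{22}$$

*Summing the terms.* The absolute values of the coefficients sum to at most $\exp(O(M^3B\log^2M))$, uniformly in $g$. Given $g$, draw the $\alpha_j$ independently with probabilities proportional to $|\nu_j|$, taking $\alpha_j=0$ if $\nu_j=0$. Each $\nu_j$ depends only on earlier wiring, so the weights $\beta_{ie}$ are causal. Lemma 3 therefore applies. By (4) and (5),
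$$\frac pM\cdot\frac N{(16TW)^2}\ge M^4B,\qquad 2\varrho^2N\le16T^2M^2B\le M^3B .$$
Averaging (22) gives
$$|\tilde\Xi|\le\exp\big(O(M^3B\log^2M)\big)\big(\exp(M^3B-M^4B)+\exp(-N/7)\big).$$
Once $M$ exceeds an absolute constant, this is less than $\frac16\exp(-M^2B)$. Together with (21), this contradicts (20).

For the other parts, we simulate a new network on an $n_0$-node network from Construction 1. Each link there is either fixed or the only link leaving its tail. The links thus have a fixed set of labels known to both endpoints, which we use to index the new nodes. New nodes hold 0, so rescaling an output by $n/n_0$ solves the original problem to accuracy $\Delta n/n_0$.

**Part (b).** Let $n_0=\lfloor n/(10T^2)\rfloor$. Replace each link $u\to v$ by the following $3T^2$ nodes.

- A grid has $T$ columns of $T$ nodes. Every node of a column points to every node of the next column.
- Each grid node $z$ has links $u\to z$ and $z\to v$.
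- There are $T^2$ two-link paths from $v$ to the first column, with $T$ ending at each of its nodes.
- There are $T^2$ two-link paths from the last column to $u$, with $T$ starting at each of its nodes.

Each of $u$ and $v$ gains $T^2$ incoming and $T^2$ outgoing links, and all new nodes are balanced. Pad to $n$ nodes by attaching nodes to the hub in both directions. The diameter is at most $2\cdot6+4=16$.

To simulate a round, $u$ sends to $v$ its $T^2$ messages for the grid, using $T^2(B+1)$ bits. Node $v$ can then run all the added nodes of this link. Within the replacement, the distance from $v$ to $u$ is $T+3$. So $u$ can compute what it receives in the first $T$ rounds by running the added nodes with $v$ silent. Size, accuracy and bandwidth each change by a factor $O(T^2)$. Hence (18) implies (19) for the original network, a contradiction.

**Part (c).** Let $n_0=\lfloor n/12\rfloor$. Replace each node having $d$ incident links by a binary tree with $2d$ nodes, $d$ leaves and minimum depth. Make the tree links bidirectional. Attach each original link to its own leaf, and place the input at the root. This uses at most $12n_0$ nodes. Enlarge the hub's tree to reach exactly $n$.

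Degrees are at most 3, and the diameter is at most $14\log_2n+6$. Each original node simulates its own tree with no extra communication. Again (18) implies (19). ∎

**Remark 1.** Theorem 1 bounds the total time from the start of the execution. It is not a cost per gradient step. After spending polynomial time to flood the topology, the nodes can compute later averages along a shortest-path tree. The theorem shows that a polynomial delay cannot be avoided, even by algorithms that never learn the topology.

## 5. Comparison with Achievable Performance

Two elementary algorithms show what causes the lower bound and where it is sharp.

If links are bidirectional, or if the topology is known, nodes can sum along a shortest-path tree and broadcast the result. This takes $O(D\lceil(\log n)/B\rceil)$ rounds.

On any digraph, nodes can instead spread a list of $l$ inputs by $D$ steps of bitwise OR, in $D\lceil l/B\rceil$ rounds. Listing all $n$ inputs gives the exact average. Listing the inputs of $\lceil\Delta^{-2}\rceil$ indices chosen from the shared random string solves P1, by Chebyshev's inequality. Comparing this algorithm with Theorem 1 gives the following.

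**Corollary 1.** *On digraphs of diameter 6, and on balanced digraphs of diameter at most 16, exact averaging is possible*

- *in $O(1)$ rounds if and only if $B=\Omega(n)$;*
- *in $(\log n)^{O(1)}$ rounds if and only if $B\ge n/(\log n)^{O(1)}$;*
- *in $n^{o(1)}$ rounds if and only if $B\ge n^{1-o(1)}$.*

*For constant $B$, the optimal time for P1 is $\min\{n,1/\Delta\}^{\Theta(1)}$ as this minimum grows.*

The theorem also limits every linearly convergent method for (1), including methods that converge only to a small neighborhood of the solution.

**Corollary 2.** *Suppose an algorithm with $B$-bit messages guarantees, on one of the classes in Theorem 1 and for all costs in P1,*
$$\mathbb E\,|x_v^{[t]}-x^*|\le A\,\vartheta^{\,t}+\frac1{6n}$$
*at every node $v$ and communication round $t$. Here $A\ge1$ and $\vartheta\in(0,1)$ may depend on $n$ and $B$. Then*
$$\frac1{1-\vartheta}=\Omega\left(\frac{(n/B)^{1/200}}{\log(6nA)}\right).$$

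*Proof.* After $T=\lceil\log(6nA)/(1-\vartheta)\rceil$ rounds, the expected error is at most $1/(3n)$. By Markov's inequality the algorithm solves P1 with $\Delta=1/n$. Apply Theorem 1. ∎

For example, take $B=O(\log n)$ and $A$ polynomial in $n$. Then the contraction per round is at best $1-n^{-\Omega(1)}$, even with condition number one and diameter 6. This holds for every choice of quantizer, mixing weights, momentum and inner averaging routine.

## 6. Conclusions and Future Directions

Knowing the out-neighbors and the diameter makes finite-time quantized averaging possible on directed graphs. We have shown that it does not make averaging fast. With short messages, every algorithm needs polynomial time on some static digraph of constant diameter, even a balanced one. The same is true of strongly convex distributed optimization.

We did not optimize the exponent $1/200$ or the constants, and the result is asymptotic. The true exponent for logarithmic messages remains open. It is also open whether $1/\Delta$ in Theorem 1 can be replaced by $1/\Delta^2$, which would match the bandwidth used by sampling.
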